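# Optimality of the Distance Regularizer by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial regularizers are trained to separate clean images from noisy reconstructions. The main theorem of Lunz, Öktem and Schönlieb states that the distance to the data manifold solves this training problem whenever projection onto the manifold turns the noisy distribution into the clean one. We prove it from one observation: the difference between the distance function and any competing critic does not increase under projection. The proof uses no compactness, quotes no result from optimal transport and never computes the optimal value. The same inequality identifies all optimal critics and bounds the error when the projection assumption fails.

## 1 Introduction

Variational methods for inverse problems need a regularization functional that is small on plausible images. Lunz, Öktem and Schönlieb [4] learn one from unpaired data, in the way the critic of a Wasserstein generative adversarial network is learned [1]. Their main theorem [4, Theorem 2] gives this procedure a geometric meaning: under a low-noise assumption, the distance $d$ to the data manifold is an optimal critic.

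The original proof bounds the score of every critic by the cost of projecting onto the manifold, and then checks that $d$ attains this cost. We compare $d$ with a competitor $h$ directly. Since the score is linear, only $u=d-h$ matters, and projection cannot increase $u$.

The argument of [4] is already elementary, and ours applies the Lipschitz condition to the same pair of points. What we claim is a shorter proof with fewer ingredients, not a new principle of optimal transport.

This note contains the following:

1. A proof of the main theorem of [4] by one pointwise comparison and one integration (Theorem 2). It applies to an arbitrary data set in place of a weakly compact one.
2. A direct proof of the descent formula [4, Theorem 1] that quotes no envelope theorem (Theorem 1). The two proofs are independent.
3. Two by-products of the comparison: a description of all optimal critics and a stability estimate.

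## 2 Background

### 2.1 Regularizers learned as critics

Let $X$ be a reflexive Banach space of images. Let $\mathbb P_r$ and $\mathbb P_n$ be Borel probability measures on $X$, describing clean images and unregularized reconstructions. We write $\mathbb E_r$ and $\mathbb E_n$ for the corresponding expectations. A *critic* is a $1$-Lipschitz function $f:X\to\mathbb R$, and ideal training maximizes its score

$$
J(f):=\mathbb E_n[f]-\mathbb E_r[f].
$$

As in [4], the Wasserstein distance is taken in its dual form

$$
\operatorname{Wass}(\mathbb P_r,\mathbb P_n):=\sup_{f\in 1\text{-Lip}}J(f). \tag{1}
$$

We adopt the usual convention that both measures have finite first moments, so that $J$ is finite and linear on Lipschitz functions. Remark 2 shows that this loses no case of the main theorem.

### 2.2 Earlier work

The closest earlier argument, and the shortest we know of, is the one in [4]. It follows the classical pattern of certifying a Kantorovich potential by a transport plan of equal value [10, Chapter 5]. The theorem is restated in [8, 9]. Heaton et al. [3] extend it, for convex compact data sets, to a penalized loss whose solution is unique on the support of the noisy distribution.

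A counterpart in terms of couplings is older. Canas and Rosasco [2, Lemma 3.1], following the quantization literature, identify the expected distance to a set with the optimal cost of transporting a measure to its projection.

The descent formula is proved in [4] by adapting [1, Theorem 3], which relies on the envelope theorem of Milgrom and Segal [6]. Milne, Bilocq and Nachman [7] treat steps of finite size in $\mathbb R^m$, assuming a density and a positive minimal transport length.

None of these results is used in the proofs below.

## 3 Comparing critics

### 3.1 Distributional analysis

We first consider the effect of moving noisy images a small distance. Let $\Psi$ be a critic that attains the supremum in (1) and is differentiable $\mathbb P_n$-almost everywhere. Let $v:X\to X$ be a bounded vector field for which the maps $g_\eta(x):=x-\eta v(x)$ are measurable, and put

$$
W(\eta):=\operatorname{Wass}\big(\mathbb P_r,(g_\eta)_\#\mathbb P_n\big).
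$$

**Theorem 1.** *If $W$ is differentiable at $0$, then*

$$
W'(0)=-\mathbb E_n\langle\nabla\Psi,v\rangle .
$$

*Proof.* The critic $\Psi$ is admissible for every $\eta$ and optimal for $\eta=0$. Hence

$$
W(\eta)-W(0)\ \ge\ \mathbb E_n[\Psi\circ g_\eta-\Psi]\ =\ -\eta\,\mathbb E_n\langle\nabla\Psi,v\rangle+o(\eta).
$$

The last step is bounded convergence, since $|\Psi\circ g_\eta-\Psi|\le|\eta|\sup\|v\|$. Divide by $\eta$. Letting $\eta\downarrow0$ gives one inequality of the claim, and letting $\eta\uparrow0$ gives the other. ∎

*Remark 1.* The gradient step $v=\nabla\Psi$, with gradients identified with vectors as in [4], gives $W'(0)=-\mathbb E_n\|\nabla\Psi\|^2$. This is [4, Theorem 1]. Testing with a fixed optimizer is the idea behind the envelope theorem [6]. Applying it directly also avoids differentiating $\Psi$ at the moved points $g_\eta(x)$, where the hypotheses provide no derivative.

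### 3.2 Analysis under the data manifold assumption

Let $\mathcal M\subset X$ be nonempty, and set

$$
d(x):=\inf_{y\in\mathcal M}\|x-y\|.
$$

As in [4], a measurable projection $P$ is given on a set of full $\mathbb P_n$-measure. On that set, $Px\in\mathcal M$ and $\|x-Px\|=d(x)$. The hypotheses of [4, Theorem 2] are the following.

**Assumption 1.** The set $\mathcal M$ is weakly compact and $\mathbb P_r(\mathcal M)=1$.

**Assumption 2.** $P_\#\mathbb P_n=\mathbb P_r$.

Our proof uses only the second.

**Theorem 2 (Main theorem).** *Under Assumption 2, the function $d$ maximizes $J$ among all $1$-Lipschitz functions.*

*Proof.* Taking the infimum over $y\in\mathcal M$ in $\|x-y\|\le\|x-x'\|+\|x'-y\|$ shows that $d$ is $1$-Lipschitz. If $h$ is $1$-Lipschitz and $u:=d-h$, then

$$
u(Px)=-h(Px)\le\|x-Px\|-h(x)=u(x). \tag{2}
$$

Integrating against $\mathbb P_n$ gives $\mathbb E_r[u]\le\mathbb E_n[u]$ by Assumption 2, that is, $J(h)\le J(d)$. ∎

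*Remark 2 (Full strength).* In [4] the distance is written as a minimum, which agrees with our infimum. No moment condition is stated there, and under Assumption 1 none is needed. Indeed, $R:=\sup_{y\in\mathcal M}\|y\|$ is then finite, so $\mathbb P_r$ has a first moment. If $\mathbb P_n$ has none, then $d(x)\ge\|x\|-R$ gives $J(d)=+\infty$, and $d$ is trivially a maximizer.

Inequality (2) remains informative even in that case. It gives

$$
\mathbb P_r(u>t)=\mathbb P_n(u\circ P>t)\le\mathbb P_n(u>t)\qquad\text{for every }t\in\mathbb R .
$$

*Remark 3 (What has been removed).* The proof in [4] has three stages.

- It proves the Lipschitz bound by choosing a nearest point to an arbitrary element of $X$. Such a point exists by weak compactness. We choose no such point.
- It bounds $J(h)$ by the transport cost $\mathbb E_n\|x-Px\|$. We do not introduce this cost.
- It shows that the cost equals $J(d)$, changing variables a second time. We evaluate neither $J(h)$ nor $J(d)$, and change variables once.

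The two assertions left in our proof are themselves part of the theorem. The Lipschitz bound says that $d$ is admissible, and (2) is exactly the case $\mathbb P_n=\delta_x$, $\mathbb P_r=\delta_{Px}$.

Optimal critics need not be unique [4, Remark 2]. The equality case of (2) describes all of them. This is the familiar complementary slackness condition [10, Chapter 5], obtained here without duality.

**Corollary 1.** *Under Assumption 2, a critic $h$ maximizes $J$ if and only if*

$$
h(x)=h(Px)+d(x)\qquad\text{for }\mathbb P_n\text{-almost every }x .
$$

*Proof.* We have $J(d)-J(h)=\mathbb E_n[u-u\circ P]$, and the integrand is nonnegative by (2). The difference therefore vanishes exactly when $u=u\circ P$ almost everywhere. ∎

*Remark 4 (Penalized loss).* Heaton et al. [3] minimize $-J(f)+\tau\,\mathbb E_r[f^p]$ over nonnegative critics, where $\tau\ge0$ and $p\ge1$. Under Assumption 2, $d$ minimizes both terms separately, so it is a solution. If $\tau>0$, every solution $f$ must also minimize both terms. Then $f\circ P=0$ holds $\mathbb P_n$-almost everywhere, and Corollary 1 gives $f=d$ almost everywhere. By continuity, $f=d$ on the support of $\mathbb P_n$. This recovers their extension without assuming that $\mathcal M$ is convex.

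## 4 Stability

Real data will satisfy Assumption 2 only approximately. Since (2) does not depend on that assumption, it also measures how far $d$ is from optimal.

**Theorem 3 (Stability in the projected distribution).** *Let Assumption 1 hold and put $\mathbb Q:=P_\#\mathbb P_n$. Then*

$$
0\le\operatorname{Wass}(\mathbb P_r,\mathbb P_n)-J(d)\le\operatorname{Wass}(\mathbb P_r,\mathbb Q).
$$

*Proof.* The lower bound holds because $d$ is a critic. For any critic $h$, integrating (2) gives $\mathbb E_{\mathbb Q}[u]\le\mathbb E_n[u]$. Since $u=-h$ on $\mathcal M$,

$$
J(h)-J(d)=\mathbb E_r[u]-\mathbb E_n[u]\le\mathbb E_r[u]-\mathbb E_{\mathbb Q}[u]=\mathbb E_{\mathbb Q}[h]-\mathbb E_r[h].
$$

Take the supremum over $h$. ∎

The upper bound is attained whenever $\mathbb P_n(\mathcal M)=1$. It can also be derived from the triangle inequality through the projected measure, a device used for example in [5, Appendix B.7].

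## 5 Conclusion

The distance function is an optimal adversarial regularizer because its difference from any other critic does not increase under projection. Averaging this fact proves the main theorem of [4]. Its equality case determines the remaining optimal critics, and without the projection assumption it yields an error bound.

## 6 Extensions

The proof of Theorem 2 covers two further settings.

- *Metric spaces.* The linear structure of $X$ is never used, so $\|x-y\|$ may be replaced by any metric.
- *Several nearest points.* It suffices to have random images $Z\sim\mathbb P_n$ and $Z'\sim\mathbb P_r$ such that $Z'$ is almost surely a nearest point to $Z$ in $\mathcal M$. Then (2) reads $u(Z')\le u(Z)$, and taking expectations gives $J(h)\le J(d)$.
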